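\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\rI}{\mathbf{I}}
\DeclareMathOperator{\crit}{crit}

\title{A short proof of the confidence ball theorem\\ for projection structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general family of linear subspaces, Belitser and Nurushev constructed a confidence ball whose radius is of the order of the \emph{oracle rate} and which covers every parameter satisfying the \emph{excessive bias restriction}. We give a short proof of this theorem, for both model selection and model averaging. A single random variable, whose exponential moment is bounded in two lines, controls the loss and the complexity of a structure through deterministic inequalities. The accompanying theorems on estimation, contraction and structure recovery follow at the same time, and the strong bound on the radius no longer requires closure under intersections. We also settle the clause of the theorem in which subadditivity of the complexity is dropped: it holds in $\R^N$, but its constants must in general depend on the family of subspaces.
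\end{abstract}

\section{Introduction}

Let the data be
\[
Y=\theta+\sigma\xi,\qquad \theta\in\Theta\subseteq\R^N,
\]
where $\sigma>0$ is known. The law of the centered noise $\xi$ is unknown and may depend on $\theta$. Prior information, such as smoothness, sparsity or clustering, takes the form of a finite or countable family of linear subspaces $\{\LL_I,\,I\in\II\}$, one of which is expected to lie close to $\theta$. The indices $I$ are called \emph{structures}. One wants a ball that contains $\theta$ with high probability and whose radius matches the best balance between approximation error and complexity available in the family.

In general these two demands cannot be met for all $\theta$ at once \cite{Li,Baraud}. A remedy is to ask for coverage only on a subset of $\Theta$, such as the polished tail class of \cite{SVZ} or the class given by the excessive bias restriction (EBR) of \cite{Belitser}. The EBR has been used for sparse means \cite{BNsparse}, linear regression \cite{BG} and sparse quantiles \cite{BSV}. For general families of subspaces, estimation and posterior contraction are treated in \cite{BM,GVZ}. The confidence ball theorem in this generality is due to Belitser and Nurushev \cite[Theorem 4.3]{BN}. It is the main result of their paper, and we know of no other proof of it.

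\section{The scope of the paper}

We prove Theorem 4.3 of \cite{BN}, together with Theorems 4.1 and 4.2 on which it rests, and we keep these three numbers. The procedures and the EBR classes are unchanged, and all tuning parameters allowed in \cite{BN} are allowed here. The proofs use only Pythagoras' theorem and the inequalities of Markov, Jensen and Cauchy--Schwarz.

\subsection{The simplification}

The proof in \cite{BN} first bounds the expected weight of each individual structure, in three different cases. Weights and losses are dependent, so each sum over structures is then split according to the quality of the structure and the size of the noise. This is done once for contraction and again, with fourth moment estimates, for estimation. Two more summation arguments bound the selected complexity from below and from above.

Here we draw a structure from the weights and add its excess penalized criterion to the noise term. The weight of a structure cancels the exponential of that excess, which gives the only moment bound we need (Lemma \ref{lem:moment}). The rest is a deterministic computation in the sum of two subspaces (Lemma \ref{lem:det}). In it, the upper and the lower bound on the complexity come from one observation, applied once to $\theta$ and once to $Y$: adjoining a subspace to a penalized minimizer improves the fit by at most the penalty of that subspace. No sums are split, and the averaged estimator is handled by Jensen's inequality.

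\subsection{Relation to earlier arguments}

Comparing a penalized minimizer with a fixed competitor is the classical starting point of model selection theory; see \cite{BM} and \cite[Section 3.2]{MR}. Projecting the noise on the sum of two models is also standard; see \cite{AL} and \cite{BN}. Comparisons with a structure containing two given ones appear in the proof of \cite[Theorem 4.2]{BN}. Exponential moments under the joint law of the data and a posterior draw are familiar from PAC-Bayesian theory \cite{Zhang,Catoni}. Our contribution is to combine these devices so that all three theorems reduce to the same two lemmas.

One point in \cite{BN} needs a correction. Several bounds are asserted there without the subadditivity condition \eqref{A3} below, and are derived with constants that do not depend on the family of subspaces. In that uniform form they are false. We prove them in $\R^N$ with constants depending on the family, and with uniform constants for standard normal noise or commuting projections.

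\subsection{Organization of the rest of the paper}

Section \ref{sec:prelim} recalls the conditions and the procedures. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The appendix contains the counterexample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\PP_I$ and $\PP_{I,J}$ for the orthogonal projections onto $\LL_I$ and $\LL_I+\LL_J$, and $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$. Ties between minimizers are broken by any measurable rule.

\subsection{Conditions}

Each structure has a statistical dimension $d_I\ge0$ and a complexity $\rho(I)<\infty$. The first two conditions of \cite{BN} require that, for some $\alpha\in(0,1]$ and $\nu,C_\nu>0$,
\begin{gather}
\E_\theta\exp\{\alpha\|\PP_I\xi\|^2\}\le e^{d_I}\quad\text{for all } I\in\II,\ \theta\in\Theta, \tag{A1}\label{A1}\\
\sum_{I\in\II}e^{-\nu\rho(I)}\le C_\nu,\qquad \rho(I)\ge d_I\quad\text{for all } I\in\II. \tag{A2}\label{A2}
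\end{gather}
The third requires that for all $I,J\in\II$ there be a structure $I\vee J\in\II$ with
\begin{equation}
\LL_I+\LL_J\subseteq\LL_{I\vee J},\qquad \rho(I\vee J)\le\rho(I)+\rho(J). \tag{A3}\label{A3}
\end{equation}

\subsection{Construction of the data dependent measures}

Fix a constant $\varkappa$ such that
\begin{equation}\label{kappa}
2\alpha\varkappa\ge5(1+\nu).
\end{equation}
This is weaker than the requirement $4\alpha\varkappa>32\nu+10+\alpha$ of \cite{BN}. Let $\hat I$ minimize
\[
\crit(I)=\|Y-\PP_IY\|^2+2\varkappa\sigma^2\rho(I).
\]
This minimum and those below are attained, since by \eqref{A2} the sublevel sets of $\rho$ are finite. Throughout, $\hat\pi(\cdot|Y)$ is either of the following two probability distributions on $\II$:
\[
\hat\pi(I|Y)=1\{I=\hat I\}\quad\text{(selection)},\qquad
\hat\pi(I|Y)\propto e^{-\crit(I)/(2\sigma^2)}\quad\text{(averaging)}.
\]
Given $Y$, draw a random structure $\rI$ from $\hat\pi(\cdot|Y)$. Let $Z$ be independent of $(Y,\rI)$, with any fixed centered law satisfying \eqref{A1}. The \emph{data dependent measure} (DDM) $\hat\pi(\vartheta|Y)$ is the conditional law of
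\[
\vartheta=\PP_{\rI}Y+\sigma\PP_{\rI}Z
\]
given $Y$, and the estimator is $\hat\theta=\sum_I\hat\pi(I|Y)\PP_IY$. The symbols $\Prob_\theta$ and $\E_\theta$ refer to the joint law of $(Y,\rI,Z)$. Thus $\hat\theta=\E_\theta[\PP_\rI Y|Y]$, and an expected DDM probability $\E_\theta\hat\pi(\cdot|Y)$ is an ordinary $\Prob_\theta$-probability.

\section{Main results}\label{sec:main}

\subsection{Oracle rate}

The oracle rate and an oracle structure $I_o=I_o(\theta)$ are defined by
\[
r^2(I,\theta)=\|\theta-\PP_I\theta\|^2+\sigma^2\rho(I),\qquad
r^2(\theta)=\min_{I\in\II}r^2(I,\theta)=r^2(I_o,\theta).
\]
Fix $\delta\in(0,1)$ and $\tau_0$ such that
\begin{equation}\label{tau}
\tau_0>\frac{1+\delta}{1-\delta}\,\bar\tau,\qquad\text{where } \bar\tau=3\varkappa+3/\alpha,
\end{equation}
and let $I_*=I_*(\theta)$ minimize $\|\theta-\PP_I\theta\|^2+\tau_0\sigma^2\rho(I)$. The constants in the theorems are
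\begin{gather*}
M_1=3\varkappa+6/\alpha,\qquad M_0'=2\alpha\varkappa+2,\qquad M_2=M_1/\delta,\\
m_1'=\alpha(\tau_0+\bar\tau)/3,\qquad m_2=\min\{\alpha/6,\,m_1'/M_2\}.
\end{gather*}

\subsection{Estimation, DDM contraction and structure recovery}

\begin{theorem}\label{th1}
Under \eqref{A1}--\eqref{A3}, for all $\theta\in\Theta$ and $M\ge0$,
\begin{align}
\E_\theta\hat\pi\big(\|\vartheta-\theta\|^2\ge2M_1r^2(\theta)+M\sigma^2\,\big|\,Y\big)&\le(C_\nu+1)e^{-\alpha M/14},\label{contraction}\\
\Prob_\theta\big(\|\hat\theta-\theta\|^2\ge M_1r^2(\theta)+M\sigma^2\big)&\le C_\nu e^{-\alpha M/6}.\label{estimation}
\end{align}
\end{theorem}

\begin{theorem}\label{th2}
Under \eqref{A1}--\eqref{A3}, for all $\theta\in\Theta$ and $M\ge0$,
\begin{align}
\E_\theta\hat\pi\big(I:r^2(I,\theta)\ge M_1r^2(\theta)+M\sigma^2\,\big|\,Y\big)&\le C_\nu e^{-\alpha M/6},\label{rate}\\
\E_\theta\hat\pi\big(I:\rho(I)\le\delta\rho(I_*)-M\,\big|\,Y\big)&\le C_\nu e^{-m_1'M},\label{lower}\\
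\E_\theta\hat\pi\big(I:\rho(I)\ge M_0'\rho(I_o)+M\,\big|\,Y\big)&\le C_\nu e^{-M/2}.\label{upper}
\end{align}
\end{theorem}

\subsection{Confidence ball under EBR}

For $t\ge0$, the EBR class and the data dependent radius are
\[
\Theta_{\rm eb}(t)=\big\{\theta\in\Theta:\|\theta-\PP_{I_*}\theta\|^2\le t\sigma^2(1+\rho(I_*))\big\},
\qquad \hat r^2=\sigma^2\big(1+\rho(\hat I)\big).
\]

\begin{theorem}\label{th3}
Assume \eqref{A1}--\eqref{A3}. For $t,M\ge0$, put $\hat R_M^2=(t+1)M_2\hat r^2+(t+2)M\sigma^2$. Then
\begin{align}
\sup_{\theta\in\Theta_{\rm eb}(t)}\Prob_\theta\big(\theta\notin B(\hat\theta,\hat R_M)\big)&\le2C_\nu e^{-m_2M},\label{coverage}\\
\sup_{\theta\in\Theta}\Prob_\theta\big(\hat r^2\ge M_1r^2(\theta)+(M+1)\sigma^2\big)&\le C_\nu e^{-\alpha M/6},\label{size}\\
\sup_{\theta\in\Theta}\Prob_\theta\big(\hat r^2\ge M_0'\sigma^2\rho(I_o)+(M+1)\sigma^2\big)&\le C_\nu e^{-M/2}.\label{strongsize}
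\end{align}
\end{theorem}

\begin{remark}
In \cite{BN}, the bounds \eqref{upper} and \eqref{strongsize} are stated under a stronger condition (A3$'$), which requires the family to be closed under sums and intersections. Here \eqref{A3} is enough.
\end{remark}

\subsection{Results without Condition (A3)}

The remaining clause of \cite[Theorem 4.3]{BN} says that the size relation \eqref{size} does not need \eqref{A3}. The next proposition supplies this clause and its counterparts in the other two theorems.

\begin{proposition}\label{prop}
Assume only \eqref{A1} and \eqref{A2}. There are $H>0$ and $\gamma\in(0,1]$, not depending on $\theta$, $\sigma$ or $M$, such that \eqref{contraction}, \eqref{estimation}, \eqref{rate} and \eqref{size} hold with $C_\nu$ and $\alpha$ replaced by $H$ and $\gamma\alpha$ on the right-hand sides. One may take
\begin{itemize}
\item[(i)] $(H,\gamma)=(C_\nu,1)$ if $\xi$ is standard normal, $\alpha\le0.4$ and $\rho(I)\ge\dim\LL_I$ for all $I$;
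\item[(ii)] $(H,\gamma)=(C_\nu^{1/2},1/2)$ if the projections $\PP_I$ commute.
\end{itemize}
\end{proposition}

In general $H$ and $\gamma$ depend on the family. The appendix shows that some such dependence is unavoidable.

\section{Proofs}\label{sec:proofs}

Dividing $Y$, $\theta$ and $\vartheta$ by $\sigma$, we may take $\sigma=1$. Fix $\theta\in\Theta$ and write
\[
A(I)=\|\theta-\PP_I\theta\|^2,\qquad \Delta(I)=\crit(I)-\crit(\hat I)\ge0.
\]
For $I,J\in\II$, define
\begin{equation}\label{defT}
S_J(I)=\|\PP_{I,J}\xi\|^2+\tfrac12\Delta(I),\qquad
T_J(I)=\alpha S_J(I)-(1+\nu)\rho(I)-\rho(J).
\end{equation}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:moment}
Under \eqref{A1}--\eqref{A3}, $\E_\theta e^{T_J(\rI)}\le C_\nu$ for every nonrandom $J\in\II$.
\end{lemma}

\begin{proof}
Both choices of weights satisfy $\hat\pi(I|Y)\le e^{-\Delta(I)/2}\le e^{-\alpha\Delta(I)/2}$. Hence
\begin{equation}\label{defU}
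\E_\theta\big[e^{T_J(\rI)}\,\big|\,Y\big]\le U_J:=\sum_{I\in\II}e^{-\nu\rho(I)}\,
e^{\alpha\|\PP_{I,J}\xi\|^2-\rho(I)-\rho(J)}.
\end{equation}
Since $\|\PP_{I,J}\xi\|\le\|\PP_{I\vee J}\xi\|$ and $d_{I\vee J}\le\rho(I)+\rho(J)$, the second factor of each term has mean at most one by \eqref{A1}. Now use \eqref{A2}.
\end{proof}

\begin{lemma}\label{lem:det}
For every value of $Y$ and every $I\in\II$,
\begin{equation}\label{detloss}
\alpha\|\PP_IY-\theta\|^2+\rho(I)\le\alpha M_1r^2(\theta)+6T_{I_o}(I).
\end{equation}
If \eqref{A3} holds, then also
\begin{align}
\delta\rho(I_*)&\le\rho(I)+T_{I_*}(I)/m_1',\label{detlower}\\
\rho(I)&\le M_0'\rho(I_o)+2T_{I_o}(I).\label{detupper}
\end{align}
\end{lemma}

\begin{proof}
For $J\in\II$, abbreviate $\PP=\PP_{I,J}$, $S=S_J(I)$ and $T=T_J(I)$, and put
\[
G=\|(\PP-\PP_I)Y\|^2,\qquad g=\|(\PP-\PP_J)\theta\|^2\le A(J).
\]
Subtract $\|Y-\PP Y\|^2$ from both sides of $\crit(I)\le\crit(J)+\Delta(I)$. By Pythagoras' theorem and $\|(\PP-\PP_J)Y\|^2\le2g+2\|\PP\xi\|^2$, this gives
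\begin{equation}\label{first}
G+2\varkappa\rho(I)\le2g+2\varkappa\rho(J)+2S.
\end{equation}
Next, $\PP_IY-\theta$ is the sum of the orthogonal vectors $\PP\theta-\theta$ and $\PP\xi-(\PP-\PP_I)Y$. Since $\|\theta-\PP\theta\|^2\le A(J)$ and $(u+v)^2\le\frac32u^2+3v^2$,
\begin{equation}\label{second}
A(I)\le\|\PP_IY-\theta\|^2\le A(J)+\tfrac32G+3\|\PP\xi\|^2.
\end{equation}

Take $J=I_o$ and add $\frac32$ times \eqref{first} to \eqref{second}:
\[
\|\PP_IY-\theta\|^2+3\varkappa\rho(I)\le4A(I_o)+3\varkappa\rho(I_o)+6S\le3\varkappa r^2(\theta)+6S.
\]
Multiply by $\alpha$ and substitute $\alpha S=T+(1+\nu)\rho(I)+\rho(I_o)$. This proves \eqref{detloss}, because $\rho(I_o)\le r^2(\theta)$ and $3\alpha\varkappa-6(1+\nu)\ge1$ by \eqref{kappa}.

Now assume \eqref{A3} and let $K=I\vee J$. The inequality $\crit(I)\le\crit(K)+\Delta(I)$ and, when $J=I_o$, the inequality $r^2(I_o,\theta)\le r^2(K,\theta)$ give respectively
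\begin{align}
G&\le\|Y-\PP_IY\|^2-\|Y-\PP_KY\|^2\le2\varkappa\rho(J)+\Delta(I),\label{gainY}\\
g&\le A(I_o)-A(K)\le\rho(I).\label{gaintheta}
\end{align}

For $J=I_*$, the definition of $I_*$, followed by \eqref{second} and \eqref{gainY}, yields
\[
\tau_0\big(\rho(I_*)-\rho(I)\big)\le A(I)-A(I_*)\le3\varkappa\rho(I_*)+3S.
\]
Substituting for $S$ from \eqref{defT} and using $3(1+\nu)/\alpha\le\bar\tau$, we get
\[
(\tau_0-\bar\tau)\rho(I_*)\le(\tau_0+\bar\tau)\rho(I)+3T/\alpha.
\]
This proves \eqref{detlower}, because \eqref{tau} says that $\tau_0-\bar\tau>\delta(\tau_0+\bar\tau)$.

For $J=I_o$, \eqref{first} and \eqref{gaintheta} yield $(2\varkappa-2)\rho(I)\le2\varkappa\rho(I_o)+2S$. Multiply by $\alpha$ and substitute from \eqref{defT}. This proves \eqref{detupper}, because $2\alpha\varkappa-2\alpha-2(1+\nu)\ge1$ by \eqref{kappa}.
\end{proof}

\subsection{Proofs of the theorems}

By Lemma \ref{lem:moment} and Markov's inequality,
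\begin{equation}\label{tail}
\Prob_\theta\big(T_J(\rI)\ge x\big)\le C_\nu e^{-x},\qquad x\ge0,\quad J\in\{I_o,I_*\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $T=T_{I_o}(\rI)$ and $T'=\alpha\|\PP_\rI Z\|^2-\rho(\rI)$. Conditioning on $\rI$ shows that $\E_\theta e^{T'}\le1$. By \eqref{detloss},
\[
\tfrac\alpha2\|\vartheta-\theta\|^2\le\alpha\|\PP_\rI Y-\theta\|^2+\rho(\rI)+T'\le\alpha M_1r^2(\theta)+6T+T'.
\]
The event in \eqref{contraction} therefore forces $\max\{T,T'\}\ge\alpha M/14$, and \eqref{contraction} follows.

By \eqref{detloss}, $T$ is bounded below, so $\bar T=\E_\theta[T|Y]$ is well defined. Jensen's inequality, used with \eqref{detloss} and with Lemma \ref{lem:moment}, gives
\[
\alpha\|\hat\theta-\theta\|^2\le\alpha M_1r^2(\theta)+6\bar T,\qquad \E_\theta e^{\bar T}\le\E_\theta e^T\le C_\nu.
\]
Markov's inequality now gives \eqref{estimation}.
\end{proof}

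\begin{proof}[Proof of Theorem \ref{th2}]
The left-hand side of \eqref{detloss} is at least $\alpha r^2(I,\theta)$. Put $I=\rI$ in the three inequalities of Lemma \ref{lem:det} and apply \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply Theorem \ref{th2} with the selection weights. Since $\hat r^2-1=\rho(\hat I)\le r^2(\hat I,\theta)$, the size relations \eqref{size} and \eqref{strongsize} follow from \eqref{rate} and \eqref{upper}. For either estimator, \eqref{estimation} and \eqref{lower} show that, outside an event of probability at most $2C_\nu e^{-m_2M}$,
\[
\|\hat\theta-\theta\|^2\le M_1r^2(\theta)+M
\qquad\text{and}\qquad
\delta\big(1+\rho(I_*)\big)\le\hat r^2+M/M_2.
\]
If $\theta\in\Theta_{\rm eb}(t)$, then $r^2(\theta)\le A(I_*)+\rho(I_*)\le(t+1)(1+\rho(I_*))$. As $M_1=\delta M_2$, these three inequalities give
\[
\|\hat\theta-\theta\|^2\le(t+1)(M_2\hat r^2+M)+M=\hat R_M^2.\qedhere
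\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The four bounds were deduced from \eqref{detloss} and the exponential moment of $T_{I_o}(\rI)$. Neither \eqref{detloss} nor \eqref{defU} uses \eqref{A3}. For $\gamma\in(0,1]$, Jensen's inequality and \eqref{defU} give $\E_\theta e^{\gamma T_J(\rI)}\le\E_\theta U_J^\gamma$. So the same deductions apply once we show that $\E_\theta U_J^\gamma\le H$ for all $\theta$ and $J$.

Let $\mathrm Q$ be the projection onto the span of all the $\LL_I$. Finitely many of them, say $\LL_{I_1},\dots,\LL_{I_k}$, already span this space. The form $k^{-1}\sum_j\|\PP_{I_j}x\|^2$ is positive definite on it, and is thus at least $\gamma\|\mathrm Qx\|^2$ for some $\gamma\in(0,1]$ and all $x\in\R^N$. Since $U_J\le C_\nu e^{\alpha\|\mathrm Q\xi\|^2}$, convexity and \eqref{A1} give
\[
\E_\theta U_J^\gamma\le C_\nu^\gamma\,k^{-1}\sum_{j=1}^k\E_\theta e^{\alpha\|\PP_{I_j}\xi\|^2}\le C_\nu^\gamma\max_{j\le k}e^{d_{I_j}}=:H.
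\]

In case (i), $\|\PP_{I,J}\xi\|^2$ is chi-squared with $d\le\rho(I)+\rho(J)$ degrees of freedom. Its exponential moment is $(1-2\alpha)^{-d/2}\le e^d$, so $\E_\theta U_J\le C_\nu$. In case (ii), $\PP_{I,J}=\PP_I+\PP_J-\PP_I\PP_J\le\PP_I+\PP_J$, so
\[
U_J\le e^{\alpha\|\PP_J\xi\|^2-\rho(J)}\sum_{I\in\II}e^{\alpha\|\PP_I\xi\|^2-(1+\nu)\rho(I)}.
\]
The two factors have means at most $1$ and $C_\nu$, and Cauchy--Schwarz gives $\E_\theta U_J^{1/2}\le C_\nu^{1/2}$.
\end{proof}

\begin{remark}
Some examples in \cite{BN} are sequence models, with $\theta\in\ell_2$ and finite-dimensional $\LL_I$. There one replaces $\|Y-\PP Y\|^2$ by $-\|\PP Y\|^2$ for each projection $\PP$, which leaves all differences unchanged. The procedures are well defined almost surely, because
\[
\sum_Ie^{-\crit(I)/2}\le e^{\|\theta\|^2}\Big(\sum_Ie^{\alpha\|\PP_I\xi\|^2-\alpha\varkappa\rho(I)}\Big)^{1/\alpha}
\]
and the inner sum has mean at most $C_\nu$. The proofs of Theorems \ref{th1}--\ref{th3}, and of cases (i) and (ii) of Proposition \ref{prop}, then apply as written.
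\end{remark}

\section{Appendix: uniform constants fail without Condition (A3)}

Without \eqref{A3}, the size relation is derived in \cite{BN} with constants determined by $\alpha$, $\varkappa$ and $C_\nu$. The derivation uses the inequality $\|\PP_{I,J}x\|^2\le\|\PP_Ix\|^2+\|\PP_Jx\|^2$, in the proof of Lemma 5.1 of that paper. This inequality fails for two nearly parallel lines, and so does the conclusion.

Let $\Theta=\R^2$ and $\sigma=\alpha=\nu=1$. Fix any $\varkappa$ satisfying \eqref{kappa}, and let $n>2\varkappa$ be an integer. Let $\xi=\pm(0,n)$ with equal probabilities, and take
\[
\LL_1=\R\,(1,0),\quad\LL_2=\R\,(n,1),\quad\LL_3=\R^2,\qquad
\big(\rho(1),\rho(2),\rho(3)\big)=(0,n,n^2).
\]
The three values of $\|\PP_I\xi\|^2$ are $0$, $n^2/(n^2+1)$ and $n^2$. Hence \eqref{A1} and \eqref{A2} hold with $d_I=\rho(I)$ and $C_\nu=3$.

For $\theta=(n^2,0)$ we have $r^2(\theta)=0$. With probability $1/2$, $Y=(n^2,n)\in\LL_2$, and the three values of the criterion are $n^2$, $2\varkappa n$ and $2\varkappa n^2$. On this event,
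\[
\hat I=2,\qquad\hat r^2=n+1,\qquad\|\PP_{\hat I}Y-\theta\|^2=n^2.
\]
A size or estimation bound with right-hand side $He^{-mM}$, used at $M=n$, would thus give $1/2\le He^{-mn}$. For fixed $H,m>0$ this is false when $n$ is large.

In $\ell_2$, a single family excludes all constants. For each $n>2\varkappa$, place a copy of the example in its own coordinate plane, and raise the complexity of its first line from $0$ to $\sqrt n$. Let $\Theta$ consist of the corresponding parameters $\theta_n$, each with the noise of its own copy. Then \eqref{A1} and \eqref{A2} hold and $r^2(\theta_n)\le\sqrt n$, while $\hat r^2=n+1$ with probability at least $1/2$ under $\theta_n$. So finite dimension is necessary in the general assertion of Proposition \ref{prop}.

\end{document}
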